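# Worst-Case Regret of SGD Momentum with Inter-gradient Collision at Every Memory Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—Momentum is a standard part of the optimizers used for deep neural networks (DNNs), but its known regret bounds deteriorate as the decay factor $\mu$ approaches one. We study the ICSGD-Momentum method of Zou et al., which mixes the current gradient with a momentum buffer through a collision factor $\alpha$. The losses are convex, and the iterates are projected onto a bounded convex set. We first prove a regret bound that does not grow with the memory length $N=1/(1-\mu)$. For bounded gradients, constant $\alpha,\mu$ and step sizes $\tau/\sqrt t$, we then determine the worst-case regret after $T$ rounds up to absolute constants, in all parameters simultaneously. When $\alpha+\mu=2$ and $\mu\ge1/2$, the best regret attainable with non-increasing step sizes fixed in advance has order $\sqrt{T(1+\min\{N,T/N\})}$, whereas the existing analysis gives $\sqrt{NT}$. Over the parameter region of Zou et al., the largest order of this tuned regret is exactly $T^{3/4}$. A variant with $\mu_t=1-1/t$ and $\alpha_t=1+1/t$ has regret $O(\sqrt T)$ at every horizon. We also find the exact leading constant for fixed parameters, which disproves the bound stated by Zou et al.

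**Index Terms**—Online convex optimization, SGD, momentum, regret, lower bound.

## 1 Introduction

Most DNNs are trained by gradient methods that keep a buffer $m_t=\mu m_{t-1}+g_t$ of past gradients. The buffer remembers about $N=1/(1-\mu)$ rounds, and some recent optimizers use memories of thousands of rounds [1]. It is therefore natural to ask what a long memory costs.

The common methods with one buffer differ in how they weigh it against the current gradient. Each direction in Table 1 is a positive multiple of $g_t+a\,m_{t-1}$ with $0\le a\le\mu$. We absorb that multiple into the step size, which we denote by $\eta_t$.

**TABLE 1: Momentum methods with one buffer**

| Method | Direction | $a$ |
|---|---|---|
| SGD | $g_t$ | $0$ |
| Heavy ball [2] | $m_t$ | $\mu$ |
| Nesterov momentum [3] | $g_t+\mu m_t$ | $\mu^2/(1+\mu)$ |
| Quasi-hyperbolic momentum [4], $0\le v\le1$ | $(1-v)g_t+v(1-\mu)m_t$ | $v\mu(1-\mu)/(1-v\mu)$ |
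| ICSGD-Momentum [5], $\alpha\ge1$ | $\alpha g_t+(\alpha-1)m_t$ | $(\alpha-1)\mu/(2\alpha-1)$ |

Guarantees for these methods are often stated in terms of the regret $R_T$ on convex losses. With gradients bounded by $G$ and a domain of diameter $D$, gradient descent has regret $O(GD\sqrt T)$ [6], which is the optimal order [7]. For ICSGD-Momentum with step sizes $\tau_t=\tau/\sqrt t$, Zou et al. [5, Theorem 2.1] state that

$$R_T<G_2^2\Big(\frac{\sqrt T}{\tau}+2\Big)+\frac{\tau(3+\alpha^2)}{\sqrt T}\sum_{t=1}^T\|g_t\|^2. \tag{1}$$

They assume bounded gradients, iterates at mutual distance less than $G_2$, and

$$0<\mu<1<\alpha<2,\qquad \alpha+\mu\le2. \tag{2}$$

This would give regret $O(\sqrt T)$ uniformly in the memory length. We show that (1) is false and determine what holds in its place.

Two techniques are available for this problem, both developed for Adam-type methods. Reddi et al. [8] control the buffer with Young's inequality. In our notation, this costs order $aD^2/\eta_t+a\eta_tN^2G^2$ per round. Alacaoglu et al. [9] remove the first term by summation by parts. To our knowledge, theirs is the best available adversarial analysis of constant momentum. For $\alpha+\mu=2$ it gives order $GD\sqrt{NT}$, which is trivial once $N$ reaches $T$.

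On the negative side, Meunier and Hendrickx [10] show that adding prescribed weights on past gradients to projected gradient descent makes the worst-case regret strictly larger than $GD\sqrt T$. Other work studies momentum under different criteria, including the last iterate [11], the objective gap of an averaged iterate [12], and gradient equilibrium [13].

Our starting point is that the *second* term, $a\eta_tN^2G^2$, can be removed instead of the first. The true cost of momentum is governed by the smaller of the two. For convex losses and projected iterates, our contributions are as follows.

1) We prove a regret bound in which the memory length does not appear. It allows adaptive non-increasing step sizes and time-varying momentum (Theorem 2.1). For bounded gradients, it gives regret $O(\sqrt T)$ with a memory that grows linearly in time (Corollary 2.8).

2) For every method in Table 1, with bounded gradients and step sizes $\eta_1/\sqrt t$, we determine the worst-case regret up to absolute constants (Theorem 2.5). The lower bound covers every non-increasing schedule fixed in advance (Theorem 2.4). With the best such schedule, the uniform rate over (2) is $\Theta(GDT^{3/4})$ (Corollary 2.6).

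3) For fixed parameters and step sizes $\eta_1/\sqrt t$, we find the exact coefficient of $\sqrt T$ as $T\to\infty$ (Theorem 2.7). It contradicts (1) at the default values of $\alpha$ and $\mu$ in [5].

## 2 The Details of the Regret Analysis for ICSGD-Momentum

### 2.1 Convergence Analysis

Let $\chi\subset\mathbb R^d$ be closed and convex with diameter at most $D$. Let $\theta_1\in\chi$ and $m_0=0$. In round $t$ the method receives a subgradient $g_t$ of a convex loss $f_t$ at $\theta_t$ and computes

$$u_t=g_t+a_tm_{t-1},\qquad m_t=\mu_tm_{t-1}+g_t,\qquad \theta_{t+1}=\Pi_\chi(\theta_t-\eta_tu_t). \tag{3}$$

Here $\Pi_\chi$ is the Euclidean projection. Throughout, $\eta_1\ge\eta_2\ge\dots>0$. ICSGD-Momentum corresponds to

$$\eta_t=(2\alpha-1)\tau_t,\qquad a=\frac{(\alpha-1)\mu}{2\alpha-1}. \tag{4}$$

The regret is $R_T=\sup_{\theta^*\in\chi}\sum_{t=1}^T[f_t(\theta_t)-f_t(\theta^*)]$.

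The upper bounds also cover the unprojected method whenever $\theta_1,\dots,\theta_{T+1}$ and the comparator $\theta^*$ have mutual distances at most $D$. In that case take $\chi$ to be their convex hull, so that the projection never acts.

We use two standard facts. First, for every $w\in\chi$ the projection satisfies

$$2\eta_t\langle u_t,\theta_{t+1}-w\rangle\le\|\theta_t-w\|^2-\|\theta_{t+1}-w\|^2-\|\theta_t-\theta_{t+1}\|^2. \tag{5}$$

Second, summation by parts shows that

$$\sum_{t=1}^T\frac{d_t-d_{t+1}}{\eta_t}\le\frac{D^2}{\eta_T}\qquad\text{whenever all } d_t\in[0,D^2]. \tag{6}$$

**Theorem 2.1.** *Suppose that $0\le a_t\le\mu_t\le1$ for all $t$. The numbers $a_t,\mu_t,\eta_t$ may depend on the observed gradients. Then, for all $T\ge1$,*

$$R_T\le\frac{D^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\|g_t\|^2+2D^2\sum_{t=1}^T\frac{a_t}{\eta_t}. \tag{7}$$

The proof rewrites the linearized regret of the momentum method as the regret of plain gradient descent against a moving comparator. That comparator is an average of *future* iterates. We then apply Zinkevich's argument for moving comparators [6]. Comparators built from past iterates appear in last-iterate analysis [14].

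*Proof.* Fix $\theta^*\in\chi$ and translate so that $\theta^*=0$. Put $\nu_t=\mu_t-a_t\ge0$, so that $m_t=\nu_tm_{t-1}+u_t$. Define, backwards in time,

$$w_T=0,\qquad w_{t-1}=a_t\theta_{t+1}+\nu_tw_t\quad(t=T,\dots,1). \tag{8}$$

Since $a_t+\nu_t\le1$ and $0\in\chi$, every $w_t$ lies in $\chi$. By (8),

$$\langle u_t,w_t\rangle=\langle m_t,w_t\rangle-\langle m_{t-1},w_{t-1}\rangle+\langle a_tm_{t-1},\theta_{t+1}\rangle.$$

Sum over $t$, using $m_0=w_T=0$ and $a_tm_{t-1}=u_t-g_t$. This gives the identity

$$\sum_{t=1}^T\langle g_t,\theta_{t+1}\rangle=\sum_{t=1}^T\langle u_t,\theta_{t+1}-w_t\rangle. \tag{9}$$

By convexity and Young's inequality,

$$f_t(\theta_t)-f_t(0)\le\langle g_t,\theta_t\rangle\le\langle g_t,\theta_{t+1}\rangle+\frac{\eta_t}2\|g_t\|^2+\frac{\|\theta_t-\theta_{t+1}\|^2}{2\eta_t}.$$

Combining this with (9) and (5), we obtain

$$\sum_{t=1}^T[f_t(\theta_t)-f_t(0)]\le\frac12\sum_{t=1}^T\eta_t\|g_t\|^2+\sum_{t=1}^T\frac{\|\theta_t-w_t\|^2-\|\theta_{t+1}-w_t\|^2}{2\eta_t}. \tag{10}$$

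Let $d_t=\|\theta_t-w_{t-1}\|^2$. All the points involved lie in $\chi$, so $\|\theta_t-w_t\|^2\le d_t+2D\|w_t-w_{t-1}\|$. By (6), the last sum in (10) is at most

$$\frac{D^2}{2\eta_T}+D\sum_{t=1}^T\frac{\|w_t-w_{t-1}\|}{\eta_t}. \tag{11}$$

It remains to bound the movement of $w_t$. From (8) and $\|\theta_{t+1}\|\le D$,

$$\|w_t-w_{t-1}\|\le a_tD+(1-\nu_t)\|w_t\|,\qquad \|w_{t-1}\|\le a_tD+\nu_t\|w_t\|.$$

Adding these inequalities gives

$$\|w_t-w_{t-1}\|\le2a_tD+\|w_t\|-\|w_{t-1}\|.$$

Since $w_T=0$ and the step sizes are non-increasing,

$$\sum_{t=1}^T\frac{\|w_t\|-\|w_{t-1}\|}{\eta_t}=-\frac{\|w_0\|}{\eta_1}+\sum_{t=1}^{T-1}\|w_t\|\Big(\frac1{\eta_t}-\frac1{\eta_{t+1}}\Big)\le0.$$

The sum in (11) is therefore at most $2D\sum_ta_t/\eta_t$, which proves (7). ∎

From here to the end of Section 2.3, the parameters are constant, $0\le a\le\mu<1$, and $\|g_t\|\le G$. We write

$$N=\frac1{1-\mu},\qquad A=1+aN,\qquad n=\min\{N,T\}.$$

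The next bound is the argument of [9, Lemma 1] applied to (3). We include it because its constants are needed later.

**Proposition 2.2.** *For all $T\ge1$,*

$$R_T\le\frac{D^2}{2A\eta_T}+\Big(\frac A2+aN^2\Big)G^2\sum_{t=1}^T\eta_t+\frac{aN^2}{A}GD. \tag{12}$$

*Proof.* Again take $\theta^*=0$. By (3), $Ag_t=u_t+aN(m_t-m_{t-1})$. Summation by parts gives

$$A\sum_{t=1}^T\langle g_t,\theta_t\rangle=\sum_{t=1}^T\langle u_t,\theta_t\rangle+aN\sum_{t=1}^T\langle m_t,\theta_t-\theta_{t+1}\rangle+aN\langle m_T,\theta_{T+1}\rangle.$$

We have $\|m_t\|\le NG$, $\|u_t\|\le AG$ and $\|\theta_t-\theta_{t+1}\|\le\eta_tAG$. By (5), (6) and Young's inequality, the first sum on the right is at most $D^2/(2\eta_T)+\frac12A^2G^2\sum_t\eta_t$. The other two terms are at most $aN^2AG^2\sum_t\eta_t$ and $aN^2GD$. Divide by $A$ and use convexity. ∎

### 2.2 Lower Bounds

Fix the step sizes in advance. Let $W_T$ be the supremum of $R_T$ over all dimensions, sets $\chi$, initial points and losses satisfying the assumptions above. Clearly $W_T\le GDT$. Define

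$$\Phi_T(\eta)=\min\Big\{GDT,\ \ \frac{D^2}{(1+an)\eta}+\eta G^2T+aT\min\Big\{\eta G^2n^2,\ \frac{D^2}{\eta}\Big\}\Big\}. \tag{13}$$

All our examples are one-dimensional, with $\theta_1=0$ and $f_t(\theta)=g_t\theta$.

Call a real sequence $z_1,\dots,z_J$ a *block* if $z_J=0$ and $\sum_jz_j=0$. Suppose that $m_{s-1}=0$. To *play* the block on rounds $s,\dots,e=s+J-1$, choose a sign $\sigma=\pm1$ and use the gradients $g_t=m_t-\mu m_{t-1}$ that produce $m_{s+j-1}=\sigma z_j$. The buffer ends at zero, so blocks can be played one after another.

Put $b=a/\mu\in[0,1]$, with $b=0$ if $\mu=0$.

**Lemma 2.3.** *Consider (3) without projection.*

*(i) For a block played on rounds $s,\dots,e$ with either sign, and every $\theta^*\in\mathbb R$,*

$$\sum_{t=s}^eg_t(\theta_t-\theta^*)\ge\frac12\sum_{t=s}^e\eta_t\big[(1-b)g_t^2+bm_t^2+am_{t-1}^2\big]. \tag{14}$$

*(ii) Suppose consecutive blocks are played starting from $\theta=0$, and $\sum_t\eta_t|u_t|\le r$ on each block. Then the signs can be chosen so that all resulting iterates lie in $[-2r,2r]$.*

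*Proof.* (i) Let $S_t=\sum_{i=s}^tg_i$ and $P_t=\sum_{i=s}^tm_i$, both zero for $t<s$. Then

$$S_t=P_t-\mu P_{t-1}=m_t+(1-\mu)P_{t-1}.$$

Since $P_e=P_{e-1}=0$, we have $S_e=0$. Summation by parts therefore shows that the left side of (14) equals $\sum_{t=s}^e\eta_tu_tS_t$. Moreover,

$$u_tS_t=g_tS_t+am_{t-1}m_t+a(1-\mu)m_{t-1}P_{t-1}.$$

The three products satisfy

$$\begin{aligned}2g_tS_t&=S_t^2-S_{t-1}^2+g_t^2,\\ 2am_{t-1}m_t&=b(m_t^2+\mu^2m_{t-1}^2-g_t^2),\\ 2m_{t-1}P_{t-1}&=P_{t-1}^2-P_{t-2}^2+m_{t-1}^2.\end{aligned}$$

Let $E_t=S_t^2+a(1-\mu)P_{t-1}^2\ge0$. Since $b\mu^2+a(1-\mu)=a$,

$$2u_tS_t=E_t-E_{t-1}+(1-b)g_t^2+bm_t^2+am_{t-1}^2.$$

Finally, $E_{s-1}=0$ and the step sizes are non-increasing, so $\sum_{t=s}^e\eta_t(E_t-E_{t-1})\ge0$. This proves (14).

(ii) Changing the sign of a block reverses its net displacement, which has absolute value at most $r$. Choose the sign so that the product of this displacement and the starting point of the block is nonpositive. By induction, every block starts and ends in $[-r,r]$. Within a block the iterate moves by at most $r$. ∎

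**Theorem 2.4.** *There is an absolute constant $c>0$ such that, for all $0\le a\le\mu<1$, all $T\ge1$ and every non-increasing schedule fixed in advance,*

$$W_T\ge c\min_{T/4\le t\le T}\Phi_T(\eta_t).$$

Steps 1 and 3 of the proof adapt the two classical examples for gradient descent, oscillation and slow progress (see [15]). Step 2 produces the cost of momentum.

*Proof.* By rescaling, assume $G=D=1$. If $T<144$, take $\chi=[-\frac12,\frac12]$, $g_1=1$ and zero gradients afterwards. The regret is $1/2\ge T/288$, which suffices because $\Phi_T\le T$. Now let $T\ge144$ and $q=\lceil T/4\rceil$.

*Step 1: large step sizes.* Suppose $\eta_q\ge1$. Take $\chi=[-\frac14,\frac14]$. For $t\le q$ choose $g_t=(-1)^t/2-am_{t-1}$, so that $u_t=(-1)^t/2$. Use zero gradients afterwards.

Since $m_t=u_t+(\mu-a)m_{t-1}$, induction gives $0\le(-1)^tm_t\le\frac12$ for $t\le q$. Hence $\frac12\le(-1)^tg_t\le1$. Each of these steps is at least as long as $\chi$, so $\theta_{t+1}=(-1)^{t+1}/4$. The regret against $0$ is at least $(q-1)/8\ge T/64$, which suffices.

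From now on $\eta_q<1$.

*Step 2: the cost of memory.* Let $I=\{q+1,\dots,2q\}$ and $L=\min\{N,q/36\}$. Then $L\ge1$ and $L\ge n/144$. With the convention $1/0=\infty$, define

$$\lambda(\eta)=\min\Big\{L,\frac1\eta,\frac1{\sqrt{a\eta}}\Big\},\qquad \psi(\eta)=\eta\big(1+a\lambda(\eta)^2\big)=\eta+\min\Big\{a\eta L^2,\frac a\eta,1\Big\}.$$

Note that $\lambda(\eta_t)\ge1$ for $t\in I$. Let $\eta_*$ minimize $\psi$ over $\{\eta_t:t\in I\}$.

Take $\chi=[-\frac12,\frac12]$ and $\varepsilon=1/48$. Starting in round $q+1$, play consecutive blocks for as long as the next block fits in $I$. All other gradients are zero. The block that starts in round $s$ is the triangular wave

$$\varepsilon\,(1,2,\dots,\ell,\ \ell-1,\dots,-\ell,\ -\ell+1,\dots,0),\qquad \ell=\lfloor\lambda(\eta_s)\rfloor,$$

of length $4\ell$.

On this block, $|g_t|\le|m_t-m_{t-1}|+(1-\mu)|m_{t-1}|\le2\varepsilon$, because $\ell\le N$. Hence

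$$\sum_t\eta_t|u_t|\le4\ell\eta_s\varepsilon(2+a\ell)\le12\varepsilon=\tfrac14.$$

By Lemma 2.3(ii), we can choose the signs so that the projection never acts.

The first $\ell$ gradients of the block have absolute value at least $\varepsilon$, so $\sum g_t^2\ge\varepsilon^2\ell$. Also

$$\sum m_t^2=\sum m_{t-1}^2=\varepsilon^2\,\frac{4\ell^3+2\ell}3\ge\varepsilon^2\ell^3.$$

Let $e$ be the last round of the block. By (14) and $\ell\ge\lambda(\eta_s)/2$, the block contributes regret at least

$$\tfrac12\varepsilon^2\eta_e\,\ell(1+a\ell^2)\ge\tfrac18\varepsilon^2\ell\,\eta_e\big(1+a\lambda(\eta_s)^2\big). \tag{15}$$

Call a block *bad* if $\lambda(\eta_s)<L$ and $\eta_e<\eta_s/2$. If a block is not bad, then either $\eta_e\ge\eta_s/2$ or $\lambda(\eta_s)=\lambda(\eta_e)=L$. In both cases $\eta_e(1+a\lambda(\eta_s)^2)\ge\psi(\eta_*)/2$. Such a block contributes at least $\varepsilon^2\psi(\eta_*)/64$ per round.

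From one bad block to the next, $\lambda(\eta_s)$ grows by a factor of at least $\sqrt2$ while staying below $L$. The bad blocks thus occupy at most $4L/(1-2^{-1/2})<14L$ rounds. Their contributions are nonnegative by (15).

Fewer than $4L$ rounds of $I$ are unused, so the remaining blocks occupy at least $q-18L\ge q/2\ge T/8$ rounds. Therefore

$$W_T\ge\frac{\varepsilon^2}{512}\,T\,\psi(\eta_*). \tag{16}$$

*Step 3: slow progress.* Take $\chi=[-\frac12,\frac12]$ and $\theta^*=-\frac12$. Let $g_t=0$ for $t\le2q$ and $g_t=1$ afterwards. Every round contributes nonnegative regret.

After round $2q$ we have $0\le u_t\le1+an$ and $\eta_t\le\eta_*$. Hence $\theta_t\ge-\frac14$ in at least $\min\{T-2q,\ 1/(4(1+an)\eta_*)\}$ of these rounds. Since $T-2q\ge T/4$,

$$W_T\ge\frac1{16}\min\Big\{T,\frac1{(1+an)\eta_*}\Big\}. \tag{17}$$

The function $x\mapsto\min\{T,x\}$ is subadditive on $[0,\infty)$, and $n\le144L$. Consequently

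$$\Phi_T(\eta_*)\le\min\Big\{T,\frac1{(1+an)\eta_*}\Big\}+144^2\,T\psi(\eta_*).$$

The theorem follows from (16) and (17). ∎

### 2.3 Matching Rates

We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants.

**Theorem 2.5.** *Let $\eta_t=\eta_1t^{-p}$ with $0\le p\le1/2$. For all $0\le a\le\mu<1$, $\eta_1>0$ and $T\ge1$,*

$$\frac c2\,\Phi_T(\eta_T)\le W_T\le5\,\Phi_T(\eta_T).$$

*Proof.* For $T/4\le t\le T$ we have $\eta_T\le\eta_t\le2\eta_T$, and hence $\Phi_T(\eta_t)\ge\Phi_T(\eta_T)/2$. Theorem 2.4 gives the lower bound.

For the upper bound, let $G=D=1$ and $\eta=\eta_T$. Then $\Phi_T(\eta)=\min\{T,F_1,F_2\}$, where

$$F_1=\frac1{(1+an)\eta}+\eta T(1+an^2),\qquad F_2=\frac1\eta\Big(\frac1{1+an}+aT\Big)+\eta T. \tag{18}$$

We already know that $W_T\le T$. Since $\sum_t\eta_t\le2T\eta$ and $\sum_t1/\eta_t\le T/\eta$, Theorem 2.1 gives

$$W_T\le\frac{1/2+2aT}{\eta}+\eta T. \tag{19}$$

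Because $\frac1{1+an}+aT\ge\max\{1,aT\}$, it follows that $W_T\le\frac52F_2$.

To compare $W_T$ with $F_1$, note that $F_1\ge2\sqrt{T(1+an^2)/(1+an)}$. There are three cases.

- Suppose $N\le T$. The first two terms of (12) sum to at most $3F_1$. Since $aN^2/A\le N\le T$, the last term is at most $\sqrt{TaN^2/A}\le F_1/2$.
- Suppose $N>T$ and $aT\ge1$. Then $n=T$ and $F_1\ge2\sqrt{T^2/2}\ge W_T$.
- Suppose $N>T$ and $aT<1$. Then $F_1\ge\frac1{2\eta}+\eta T$, and (19) gives $W_T\le5F_1$.

Thus $W_T\le5F_1$ in every case. ∎

Let $W_T^*$ be the infimum of $W_T$ over all positive non-increasing schedules fixed in advance. The schedule may depend on $a,\mu,G,D$ and $T$.

**Corollary 2.6.** *For all $0\le a\le\mu<1$ and $T\ge1$,*

$$W_T^*\asymp GD\sqrt{T(1+\Lambda)},\qquad \Lambda=\min\Big\{\frac{aN^2}{1+aN},\ aT\Big\}. \tag{20}$$

*A schedule of the form $\eta_1/\sqrt t$ attains this order. For ICSGD-Momentum:*

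*(i) If $\alpha+\mu=2$ and $\mu\ge1/2$, then $W_T^*\asymp GD\sqrt{T(1+\min\{N,T/N\})}$.*

*(ii) The supremum of $W_T^*$ over the region (2) is $\asymp GDT^{3/4}$.*

*Proof.* Let $G=D=1$. By Theorems 2.4 and 2.5, $W_T^*\asymp\inf_\eta\Phi_T(\eta)$, and this order is attained with $p=1/2$. Minimizing (18) gives

$$\inf_\eta F_1\asymp\sqrt{T\Big(1+\frac{an^2}{1+an}\Big)},\qquad \inf_\eta F_2\asymp\sqrt{T(1+aT)}\le\sqrt2\,T.$$

This proves (20) with $n$ in place of $N$. If $N>T$, then both $an^2/(1+an)$ and $aN^2/(1+aN)$ are at least $aT/2$. Replacing $n$ by $N$ therefore changes $\Lambda$ by at most a factor of two.

In case (i), equation (4) gives $1/(4N)\le a\le1/N$. Hence $\Lambda\asymp\min\{N,T/N\}$.

Throughout (2) we have $a\le1/N$, so $\Lambda\le\min\{N,T/N\}\le\sqrt T$. For $T\ge4$, part (i) with $N=\sqrt T$ gives the matching lower bound. For $T<4$, part (ii) is immediate from (20). ∎

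**Theorem 2.7.** *Fix $0\le a\le\mu<1$ and $\eta_1,G,D>0$, and let $\eta_t=\eta_1/\sqrt t$. Then*

$$\lim_{T\to\infty}\frac{W_T}{\sqrt T}=\frac{D^2}{2A\eta_1}+(A+2aN^2)\,\eta_1G^2. \tag{21}$$

*The limit is unchanged if $W_T$ is restricted to one-dimensional linear instances on which the projection never acts.*

*Proof.* The upper bound follows from (12) and $\sum_t\eta_t\le2\eta_1\sqrt T$.

For the lower bound, fix $\delta\in(0,\frac12)$. Take $\chi=[-(1-\delta)D,\delta D]$ and $\theta^*=-(1-\delta)D$.

Choose one block, of length $J$ independent of $T$, as follows. Its first half rises from $0$ to $(1-\delta)NG$, stays there, and returns to $0$, with increments of absolute value at most $\delta G$. Its second half is the negative of the first. Make the plateaus so long that $m_t=m_{t-1}=\pm(1-\delta)NG$ in at least $(1-\delta)J$ rounds.

On this block $|g_t|\le\delta G+(1-\mu)|m_{t-1}|\le G$, so $|u_t|\le AG$. In a plateau round, the bracket in (14) equals

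$$(1-\delta)^2G^2\big[1-b+(b+a)N^2\big]=(1-\delta)^2G^2(A+2aN^2),$$

because $b(N^2-1)=aN(N+1)$.

Fix $s_0$ with $J\eta_{s_0}AG\le\delta D/2$, and use zero gradients before round $s_0$. Then repeat the block until round $T'$, the last block end with $T'\le T-D\sqrt T/(AG\eta_1)$. Lemma 2.3(ii) keeps the iterates in $[-\delta D,\delta D]\subset\chi$.

Since $T'/T\to1$, the step sizes of the plateau rounds sum to at least $(1-\delta)(2-o(1))\eta_1\sqrt T$. By (14), the regret up to round $T'$ is at least

$$\big((1-\delta)^3-o(1)\big)(A+2aN^2)\,\eta_1G^2\sqrt T.$$

Next let $x=(1-2\delta)D/(AG\eta_{T'})$ and $k=\lfloor x\rfloor\le T-T'$. Use $g_t=G$ for $k$ rounds and zero gradients afterwards. Since $m_{T'}=0$, the remaining $u_t$ are nonnegative and sum to at most $AGk$. The iterate therefore moves left by at most $(1-2\delta)D$ and stays in $\chi$ without projection.

The iterate starts this phase at distance at least $(1-2\delta)D$ from $\theta^*$ and moves by at most $AG\eta_{T'}$ per round. The phase contributes at least

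$$AG^2\eta_{T'}\sum_{j=0}^{k-1}(x-j)\ge\tfrac12AG^2\eta_{T'}\,x(x-1)=\big((1-2\delta)^2-o(1)\big)\frac{D^2\sqrt T}{2A\eta_1}.$$

Add the two contributions, let $T\to\infty$, and then let $\delta\to0$. ∎

### 2.4 Pseudo-code for ICSGD-Momentum with Growing Memory

By Corollary 2.6(i), a memory as long as the horizon costs only a constant factor. The following schedule achieves this without knowing the horizon, and it keeps $\alpha_t+\mu_t=2$.

**Algorithm 1** ICSGD-Momentum with growing memory

> **Input:** $\theta_1\in\chi$, $\tau>0$, $m_0=0$.
> **Output:** the iterates $\theta_t$.
> **for** $t=1,2,\dots$ **do**
> &emsp; $\alpha_t=1+1/t$, $\quad\mu_t=1-1/t$, $\quad\tau_t=\tau/\sqrt t$;
> &emsp; $g_t\in\partial f_t(\theta_t)$, $\quad m_t=\mu_tm_{t-1}+g_t$;
> &emsp; $\theta_{t+1}=\Pi_\chi\big(\theta_t-\tau_t(\alpha_tg_t+(\alpha_t-1)m_t)\big)$.
> **end for**

**Corollary 2.8.** *For convex losses and all $T\ge1$, Algorithm 1 satisfies*

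$$R_T\le\frac{9D^2\sqrt T}{2\tau}+\frac{3\tau}2\sum_{t=1}^T\frac{\|g_t\|^2}{\sqrt t}.$$

*If $\|g_t\|\le G$ and $\tau=D/G$, then $R_T\le7.5\,GD\sqrt T$.*

*Proof.* By (4), $\eta_t=(1+2/t)\tau_t$, which is non-increasing and lies in $[\tau_t,3\tau_t]$. Also $a_t=\mu_t/(t+2)\le\mu_t$, so

$$\sum_{t=1}^T\frac{a_t}{\eta_t}\le\sum_{t=1}^T\frac1{\tau\sqrt t}\le\frac{2\sqrt T}\tau.$$

Apply Theorem 2.1. ∎

The momentum in Algorithm 1 does not fade away. Here $m_t=\sum_{s\le t}(s/t)g_s$, so past gradients carry asymptotically one third of the weight of each step. The mean age of the buffer is $(t-1)/3$. A buffer with the same mean age appears in [12].

## 3 Examples and Discussions

The examples below follow from Section 2. We report no numerical experiments.

### 3.1 The Default Parameters

The defaults in [5] are $\alpha=1.1$ and $\mu=0.9$. They give $a=0.075$, $N=10$, $A=1.75$ and $\eta_1=1.2\tau$. By (21),

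$$W_T=\Big(\frac{D^2}{4.2\,\tau}+20.1\,\tau G^2+o(1)\Big)\sqrt T.$$

Take $\tau=G=D=1$. The instances of Theorem 2.7 need no projection and satisfy the assumptions of [5] with $G_2^2=2$. For large $T$ their regret exceeds $20\sqrt T$, while the right side of (1) is at most $6.21\sqrt T+4$. Thus (1) is false. One source of the error is that its proof replaces $\tau_t$ by the smaller number $\tau/\sqrt T$ in an upper bound.

### 3.2 Long Memory

Table 2 gives the order of the tuned regret for $G=D=1$ and $\mu\ge1/2$. The first row optimizes the bound (12). The other two rows are exact orders from Corollary 2.6.

**TABLE 2: Tuned regret as a function of the memory length**

| | $N=2$ | $N=T^{1/2}$ | $N=T^{3/4}$ | $N=T$ |
|---|---|---|---|---|
| ICSGD-Momentum, $\alpha+\mu=2$, bound by the technique of [9] | $T^{1/2}$ | $T^{3/4}$ | $T^{7/8}$ | $T$ |
| ICSGD-Momentum, $\alpha+\mu=2$, true order | $T^{1/2}$ | $T^{3/4}$ | $T^{5/8}$ | $T^{1/2}$ |
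| Heavy ball and Nesterov momentum, true order | $T^{1/2}$ | $T^{3/4}$ | $T^{7/8}$ | $T$ |

The tuned regret of ICSGD-Momentum peaks at $N\asymp\sqrt T$ and then falls back to the optimal order. At $N=T$, heavy ball and Nesterov momentum have linear worst-case regret under every non-increasing schedule fixed in advance. This gives a precise sense in which the large weight on the current gradient in [5] helps.

### 3.3 Coordinate-wise Step Sizes

Suppose coordinate $i$ has its own positive non-increasing step sizes $\eta_{t,i}$, as in AMSGrad [8]. Let the projection in round $t$ use the squared norm $\sum_ix_i^2/\eta_{t,i}$, and let $D_i$ be the width of $\chi$ in coordinate $i$.

The identity (9) does not involve the step sizes, and the projection inequality holds in the weighted norm. Every later estimate in the proof of Theorem 2.1 applies to each coordinate separately. Hence

$$R_T\le\sum_{i=1}^d\Big(\frac{D_i^2}{2\eta_{T,i}}+\frac12\sum_{t=1}^T\eta_{t,i}g_{t,i}^2+2D_i^2\sum_{t=1}^T\frac{a_t}{\eta_{t,i}}\Big).$$

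## 4 Conclusions

For convex losses with bounded gradients on a bounded set, we determined the worst-case regret of projected ICSGD-Momentum with step sizes $\tau/\sqrt t$, up to absolute constants and at every memory length. The main tool is a comparator built from future iterates, which removes the memory length from the upper bound. With tuned step sizes, the uniform rate over the region (2) is $T^{3/4}$, and a growing-memory schedule achieves $\sqrt T$.

The lower bounds assume constant momentum parameters and non-increasing step sizes fixed in advance. We leave open whether adaptive or non-monotone step sizes can beat the rate $T^{3/4}$.
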